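\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\ud}{\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{\bf Fixed-domain Minimax Rates for the Mat\'ern Model with Nugget and a Rough Unknown Mean}
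\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mat\'ern process of known smoothness $\nu$ is observed with Gaussian error at $n$ sites of $[0,1]^d$, $d\le3$. We study estimation of its microergodic parameter when the covariance parameters lie in a compact set and the mean is an unknown function in a given H\"older--Zygmund ball of order $\gamma$. We find the minimax rate, up to constants, for every $\gamma>0$ and every stratified sampling design. Uniform consistency is impossible for $\gamma<\nu$, the rate is $\log\log n/\log n$ for $\gamma=\nu$, and the known-mean rate $n^{-d/(4\nu+2d)}$ holds if and only if $\gamma\ge\nu+d/4$. Between these thresholds, if $\gamma\ge d/4$, the rate is $n^{-4(\gamma-\nu)/(4\gamma+d)}$, and a posterior with a growing number of regressors attains it. If $\nu<\gamma<d/4$, the rate depends on the positions of the sites within their cells. It is then the width of an explicit planar convex set built from the distances between neighboring sites. For $\nu<\gamma<\nu+d/4$, every stratified design of the unit cube loses a power of $n$ against an optimal design, which samples only a shrinking cube.
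\end{abstract}

\section{Introduction}

Spatial data are commonly described as the sum of a trend, a stationary random field and measurement error. We consider the model
\begin{align}\label{eq:model}
Y(s_i)=\mu(s_i)+X(s_i)+\varepsilon_i,\qquad S_n=\{s_1,\ldots,s_n\}\subset[0,1]^d,
\end{align}
with data $Y_n=(Y(s_1),\ldots,Y(s_n))^\T$. The mean $\mu$ is deterministic. The errors $\varepsilon_i$ are independent $\Nc(0,\tau)$ variables, and $\tau$ is called the nugget. The centered Gaussian process $X$ is independent of the errors and has the Mat\'ern covariance function $\theta K_\alpha$, where
\begin{align}\label{eq:matern}
K_\alpha(x)=\int_{\RR^d}e^{\imath w^\T x}f_\alpha(w)\,\ud w,\qquad
f_\alpha(w)=\frac{C_\nu}{(\alpha^2+\|w\|^2)^{\nu+d/2}},\qquad C_\nu=\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)\pi^{d/2}} .
\end{align}
For $d\le3$, the inverse range $\alpha$ cannot be estimated consistently from a fixed domain \citep{Zhang04}. Interest therefore centers on the microergodic parameter $\theta$, which governs interpolation \citep{Stein99}.

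\citet{LSZ24} studied this model with $\mu$ in the span of finitely many regressors. Their design is stratified: it has one site in each of $n$ equal cells. They gave the posterior contraction rate $n^{-d/(8\nu+2d)}$ for $\theta$, up to an arbitrarily small power of $n$, and $n^{-1/2}\log n$ for $\tau$. The tests behind these rates, in their Theorem 3, have two notable features. First, they never use the regressors. The mean is removed by differencing and enters the analysis only through a bound on its derivatives up to order $\lceil\nu+d/2\rceil$, so it might as well be unknown. Second, the rates do not depend on where the sites lie within their cells. This paper determines how far these two features extend.

When the mean is known or parametric, the problem is now well understood. The optimal rate for $\theta$ is $n^{-d/(4\nu+2d)}$. It was obtained by \citet{Chen00} for the Ornstein--Uhlenbeck process, and by \citet{Tang21} on grids under an eigenvalue assumption. \citet{Cas26b} proves efficiency of likelihood and Bayesian inference on designs that include jittered grids, allowing a mean that is linear in known covariates, and reports concurrent minimax results of Qaqish and coauthors. For a nonparametric mean we know only of sufficient conditions, such as that of \citet{Azais20} for noiseless data with $d=1$. A smoothness gap of $d/4$ is familiar as the threshold at which adding a smoother Gaussian field leaves the law equivalent \citep{Cher01,Cas26a}. These results do not say what can be estimated when a deterministic mean is rougher than that.

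Our main contribution is the minimax rate for $\theta$ when $\mu$ ranges over a H\"older--Zygmund ball of order $\gamma$, for every $\gamma>0$ and every stratified design. We assume that $d\le3$, that $\nu$ and the ball are known, and that $(\theta,\alpha,\tau)$ lies in a compact set. Table \ref{tab:rates} collects the explicit cases. Upper and lower bounds match up to constants in every row. For $\gamma>\nu$ we also find the minimax rate for $\tau$ on every stratified design.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Smoothness of the mean & Design & Minimax rate for $\theta$\\
\hline
$\gamma<\nu$ & any & $1$\\
$\gamma=\nu$ & any stratified & $\log\log n/\log n$\\
$\nu<\gamma<d/4$ & regular grid & $n^{-2(\gamma-\nu)/d}$\\
 & uniform within cells & $n^{-2(2d+1)(\gamma-\nu)/\{d(4\gamma+d+1)\}}$\\
 & best stratified & $n^{-(\gamma-\nu)/(2\gamma)}$\\
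$\nu<\gamma<\nu+d/4$, $\gamma\ge d/4$ & any stratified & $n^{-4(\gamma-\nu)/(4\gamma+d)}$\\
$\gamma\ge\nu+d/4$ & any stratified & $n^{-d/(4\nu+2d)}$\\
\hline
$\nu<\gamma<\nu+d/4$ & best of all designs & $n^{-(\gamma-\nu)/(2\gamma-\nu)}$\\
\hline
\end{tabular}
\caption{Minimax rates under Assumption \ref{as:model}. For random sites, the rate holds with probability tending to one over the design.}
\label{tab:rates}
\end{table}

As an illustration, take $d=2$ and $\nu=1/2$. \citet{LSZ24} assume two derivatives of the mean and obtain the exponent $1/4$. One derivative already gives the optimal exponent $1/3$. The exponent $1/4$ remains attainable down to $\gamma=5/6$ and no further. Consistency survives even at $\gamma=1/2$, where the mean has the same smoothness index as the field.

The most delicate range is $\nu<\gamma<d/4$. There the information about $\theta$ comes from sites at most a few cells apart, and moving sites within their cells changes the exponent. Theorem \ref{thm:pairs} gives a single formula for all stratified designs. Its lower bound expands the covariance matrix along minimum spanning trees of clusters of sites, and reproduces the expansion by a random H\"older function.

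Several of our tools come from variance estimation in nonparametric regression, which is model \eqref{eq:model} without $X$. The threshold $\gamma=d/4$ for the error variance, and the use of moment matching to hide a variance in the mean, appear in \citet{Wang08} and \citet{Cai09}. Close pairs are known to improve that rate under independent random sites \citep{Shen20,AL26,Dob26}. \citet{Kot24} found the rate $\log\log n/\log n$ for the variance of independent normal observations with bounded means. Our case $\gamma=\nu$ adapts the high-order moment approach of that paper, with the difference that the mean must imitate the field at all scales at once. We use Gaussian quadrature for moment matching as in \citet{WY20}, and a duality argument in the style of \citet{Don94}.

Section \ref{sec:lower} states the assumptions and the general lower bounds. Section \ref{sec:upper} gives the matching procedures and the design-specific rates. Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material below.

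\section{General Lower Bounds under Fixed-Domain Asymptotics}\label{sec:lower}

For $\gamma,R>0$, let $\Hc^\gamma(R)$ consist of the continuous functions $\mu$ on $[0,1]^d$ such that $|\mu|\le R$ and, for every axis-parallel cube $Q\subseteq[0,1]^d$ of side $h$, some polynomial $P$ of degree at most $\lfloor\gamma\rfloor$ satisfies
\[
\sup_Q|\mu-P|\le Rh^\gamma .
\]
Up to a change of radius, this is the H\"older ball for noninteger $\gamma$ and the Zygmund ball for integer $\gamma$. By Taylor's theorem, the means allowed in Assumption 7 of \citet{LSZ24} belong to such a ball with $\gamma=\lceil\nu+d/2\rceil$.

\begin{assumption}\label{as:model}
The data follow \eqref{eq:model} and \eqref{eq:matern} with $d\in\{1,2,3\}$ and $\mu\in\Hc^\gamma(R)$. The positive numbers $\nu,\gamma,R$ are known. The parameter $\vartheta=(\theta,\alpha,\tau)$ lies in a known product $\Theta$ of three nondegenerate compact subintervals of $(0,\infty)$.
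\end{assumption}

\begin{assumption}\label{as:design}
The design is stratified: $n=m^d$, and each cell $\prod_{l=1}^d[(i_l-1)/m,i_l/m)$, $1\le i_1,\ldots,i_d\le m$, contains exactly one site.
\end{assumption}

Assumption \ref{as:design} is Assumption 6 of \citet{LSZ24}. The sites are always known and do not depend on $X$ or the errors. For a given design, the minimax risks are
\[
\Rc_\theta(S_n)=\inf_{\widehat\theta}\sup_{\vartheta\in\Theta,\ \mu\in\Hc^\gamma(R)}\EE|\widehat\theta-\theta|,\qquad
\Rc_\tau(S_n)=\inf_{\widehat\tau}\sup_{\vartheta\in\Theta,\ \mu\in\Hc^\gamma(R)}\EE|\widehat\tau-\tau| .
\]
We write $\gb=\min(\gamma,\nu+d/4)$. The letters $c,C$ denote positive constants that depend only on $d,\nu,\gamma,R,\Theta$ and, where relevant, on the prior. We write $a\asymp b$ for $cb\le a\le Cb$. All statements hold for $n$ beyond a threshold with the same dependence. In particular, nothing depends on the positions of the sites unless this is displayed.

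\begin{theorem}[Fixed-domain Lower Bounds]\label{thm:lower}
Suppose that Assumption \ref{as:model} holds, and let $S_n$ be any set of $n$ sites in $[0,1]^d$.
\begin{itemize}
\item[(i)] If $\gamma<\nu$, then $\Rc_\theta(S_n)\ge c$.
\item[(ii)] If $\gamma=\nu$, then $\Rc_\theta(S_n)\ge c\log\log n/\log n$.
\item[(iii)] If $\gamma>\nu$, then $\Rc_\theta(S_n)\ge cn^{-(\gb-\nu)/(2\gb-\nu)}$ and $\Rc_\tau(S_n)\ge cn^{-1/2}$.
\item[(iv)] If $\gamma>\nu$ and Assumption \ref{as:design} holds, then $\Rc_\theta(S_n)\ge cn^{-(\gb-\nu)/\min(\gb+d/4,\,2\gb)}$.
\end{itemize}
\end{theorem}

Raising $\theta$ by $\delta$ adds to the data an independent field whose oscillations at scale $h$ have size $\delta^{1/2}h^\nu$. The mean may oscillate by $h^\gamma$. For $\gamma>\nu$ it can therefore imitate the added field at all scales $h\ge\delta^{1/(2\gamma-2\nu)}$. Only finer scales can reveal the change, and the nugget obscures those.

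The proofs show more than a bound in expectation. For every estimator, there is some $(\vartheta,\mu)$ at which an error of the stated order has probability at least $1/4$. Applied to the posterior median, this shows that no prior gives a faster contraction rate uniformly over the model.

\section{Rate-Optimal Procedures for Isotropic Mat\'ern}\label{sec:upper}

\subsection{Construction of Posteriors and Estimators}\label{sec:blocks}

We allow the design to be stratified in a smaller cube $[0,L]^d$, $0<L\le1$, meaning that $S_n/L$ satisfies Assumption \ref{as:design}. Let $q_0$ be a sufficiently large constant and $q$ an integer with $q_0\le q\le m/2$. Along each axis, divide the $m$ cells into $\lfloor m/q\rfloor$ consecutive runs of length $q$, adding any leftover cells to the last run. This gives blocks $Q_k$, $k\in\{1,\ldots,\lfloor m/q\rfloor\}^d$. Set
\begin{align}\label{eq:blocks}
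N=\lfloor m/q\rfloor^d,\qquad h=qL/m,\qquad \lambda=q^dh^{2\nu},\qquad \ell=\max(\lceil\nu\rceil+2,\lfloor\gamma\rfloor).
\end{align}
Thus $N$ is the number of blocks, $h$ is their side, and $\lambda$ is the signal-to-noise ratio within a block.

As regressors we take a basis of the functions that are polynomials of degree at most $\ell$ on each block. Their coefficients receive a flat prior. Let the columns of $W_k$ be an orthonormal basis of the vectors in $\RR^n$ that are supported on the sites of $Q_k$ and orthogonal to these polynomials. Let $W$ be the concatenation of the $W_k$, and put
\[
Z=W^\T Y_n,\qquad B_\alpha=W^\T K_\alpha(S_n)W,\qquad \Psi_\vartheta=\theta B_\alpha+\tau I,
\]
where $K_\alpha(S_n)$ has entries $K_\alpha(s_i-s_l)$. Integrating out the coefficients \citep{Har74} gives the posterior
\begin{align}\label{eq:post}
\Pi(\ud\vartheta\mid Y_n)\propto e^{\Lc(\vartheta)}\pi(\vartheta)\,\ud\vartheta,\qquad
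\Lc(\vartheta)=-\tfrac12\log\det\Psi_\vartheta-\tfrac12Z^\T\Psi_\vartheta^{-1}Z .
\end{align}

\begin{assumption}\label{as:prior}
The prior density $\pi$ is supported on $\Theta$, and is bounded above and away from zero there.
\end{assumption}

The true mean need not lie in the span of the regressors. We measure contraction by
\[
\Rc^\Pi_\theta=\sup_{\vartheta_0\in\Theta,\ \mu\in\Hc^\gamma(R)}\EE_{\vartheta_0,\mu}\int|\theta-\theta_0|\,\Pi(\ud\vartheta\mid Y_n),
\]
and define $\Rc^\Pi_\tau$ likewise. These quantities bound the risks of the posterior means, and hence the minimax risks.

\begin{theorem}[Posterior Contraction Rates]\label{thm:post}
Suppose that Assumptions \ref{as:model} and \ref{as:prior} hold and that $\gamma>\nu$.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:design}, let $h_n=\max\{n^{-2/(4\gb+d)},1/m\}$ and $q=\max(q_0,\lceil mh_n\rceil)$. Then
\[
\Rc^\Pi_\theta\le Ch_n^{2(\gb-\nu)},\qquad \Rc^\Pi_\tau\le C\max(n^{-1/2},n^{-2\gamma/d}).
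\]
\item[(ii)] Let $h_n=n^{-1/(4\gb-2\nu)}$, $q=\lceil h_n^{-2\nu/d}\rceil$ and $L=mh_n/q$. Then $L\le1$, and for every design stratified in $[0,L]^d$,
\[
\Rc^\Pi_\theta\le Cn^{-(\gb-\nu)/(2\gb-\nu)},\qquad \Rc^\Pi_\tau\le Cn^{-1/2}.
\]
\end{itemize}
\end{theorem}

For $\gamma\ge d/4$, part (i) matches Theorem \ref{thm:lower} for both parameters on every stratified design. The number of regressors is then of order $n^{2d/(4\gb+d)}$. This exceeds the number $n^{d/(2\gb+d)}$ that one would use to estimate a function of smoothness $\gb$.

Part (ii) matches Theorem \ref{thm:lower}(iii), so its design is rate-optimal among all designs. If $\nu<\gamma<\nu+d/4$, then $L\to0$ and $2\gamma-\nu<\min(\gamma+d/4,2\gamma)$. In this range, spreading the sites over the whole domain as in Assumption \ref{as:design} costs a power of $n$.

At $\gamma=\nu$, the mean and the field can contribute comparably to the second moments of local contrasts at every scale. The contrasts of the mean, however, are bounded relative to their scale, while those of the field are Gaussian. Moments of growing order separate the two. Take $L=1$ and $q=\lceil mn^{-1/(4\nu+2d)}\rceil$, and fix $\alpha_*$ in the range of $\alpha$. Lemma \ref{lem:block} constructs a unit vector $u_k$ in the column space of each $W_k$. With $\xi\sim\Nc(0,1)$, define
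\[
U_k=\frac{u_k^\T Y_n}{\{u_k^\T K_{\alpha_*}(S_n)u_k\}^{1/2}},\qquad
\mathrm{H}_{2J}(x;v)=\EE(x+\imath\sqrt v\,\xi)^{2J},\qquad
\widehat F(v)=\frac1N\sum_k\mathrm{H}_{2J}(U_k;v).
\]
The same lemma gives a constant $A\ge1$ with $|\EE U_k|\le A$ throughout the model. Let $\theta_{\max}$ be the largest value of $\theta$ in $\Theta$, and set
\[
\widehat\theta_n=\min\{v\in[0,\theta_{\max}]:\widehat F(v)\le2A^{2J}\},
\]
with $\widehat\theta_n=\theta_{\max}$ if the set is empty.

\begin{theorem}[Critical Smoothness]\label{thm:crit}
Suppose that Assumptions \ref{as:model} and \ref{as:design} hold and that $\gamma=\nu$. Let $J=\lfloor c_1\log n/\log\log n\rfloor$ for a sufficiently small constant $c_1>0$. Then $\sup_{\vartheta,\mu}\EE|\widehat\theta_n-\theta|\le C\log\log n/\log n$.
\end{theorem}

\subsection{Explicit Minimax Rates for Each Stratified Design}

The range $\nu<\gamma<d/4$ remains, and there Theorems \ref{thm:lower}(iv) and \ref{thm:post}(i) do not match. Let $\Pc$ be the set of unordered pairs $p$ of distinct sites whose distance $r_p$ is at most $6/m$. Define the symmetric convex set
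\begin{align}\label{eq:C}
\Cc(S_n)=\Big\{(\delta,t)\in\RR^2:\ \sum_{p\in\Pc}\big(|\delta r_p^{2\nu}+t|-r_p^{2\gamma}\big)_+^2\le1\Big\},
\end{align}
and its half-widths
\[
\Delta_\theta(S_n)=\max\{\delta:(\delta,t)\in\Cc(S_n)\},\qquad \Delta_\tau(S_n)=\max\{t:(\delta,t)\in\Cc(S_n)\}.
\]
In \eqref{eq:C}, $\delta r^{2\nu}+t$ is the leading change in the semivariogram at lag $r$ when $\theta$ and $\tau$ are perturbed. The mean can account for a change of order $r^{2\gamma}$, so only the excess carries information.

\begin{theorem}[Design-specific Minimax Rates]\label{thm:pairs}
Suppose that Assumptions \ref{as:model} and \ref{as:design} hold and that $\nu<\gamma<d/4$. Then, uniformly over all stratified designs,
\[
\Rc_\theta(S_n)\asymp\Delta_\theta(S_n),\qquad \Rc_\tau(S_n)\asymp\Delta_\tau(S_n).
\]
Both rates are attained by weighted sums of squared differences over the pairs in $\Pc$.
\end{theorem}

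We evaluate these rates in three examples. Each has a characteristic distance $\rho_n$.

\begin{example}\label{ex:grid}
The sites are the centers of the cells. Put $\rho_n=1/m$.
\end{example}

\begin{example}\label{ex:unif}
The sites are independent, and each is uniform in its cell. Put $\rho_n=m^{-(2d+1)/(4\gamma+d+1)}$.
\end{example}

\begin{example}\label{ex:pair}
Choose any $\rho_n\in[n^{-1/(4\gamma)},1/m]$. Match consecutive cells in pairs along the first axis. Place the two sites of a matched pair on the line joining the cell centers, symmetrically about the common face. Make their distance $\rho_n$ in half of the pairs and $\rho_n/2$ in the rest. An unmatched cell has its site at the center.
\end{example}

\begin{proposition}\label{prop:ex}
Under the assumptions of Theorem \ref{thm:pairs}, each of Examples \ref{ex:grid}--\ref{ex:pair} satisfies $\Rc_\theta(S_n)\asymp\rho_n^{2(\gamma-\nu)}$ and $\Rc_\tau(S_n)\asymp\rho_n^{2\gamma}$. In Example \ref{ex:unif} this holds with probability tending to one.
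\end{proposition}

Comparison with Theorem \ref{thm:post}(i) shows that the regular grid has the worst rate of any stratified design. Comparison with Theorem \ref{thm:lower} shows that Example \ref{ex:pair} with $\rho_n=n^{-1/(4\gamma)}$ has the best. Every intermediate exponent also occurs. For instance, take $d=2$ and $\nu=1/4$, one of the settings simulated by \citet{LSZ24}, and let $\gamma=3/8$. The rate for $\theta$ is $n^{-1/8}$ on the grid, $n^{-5/36}$ for uniform sites within cells, $n^{-1/6}$ for the best stratified design, and $n^{-1/4}$ for the best of all designs.

\section{Discussion}\label{sec:disc}

For $d\le3$ and compact $\Theta$, the smoothness $\lceil\nu+d/2\rceil$ used by the differencing tests of \citet{LSZ24} can be lowered to $\nu+d/4$ with no loss against the known-mean rate, and no further. Among $\gamma>\nu$, the positions of the sites within their cells are irrelevant to the rate exactly when $\gamma\ge d/4$. The slower rates are due to the mean being unknown. They do not apply to a mean that lies exactly in the span of a fixed set of known regressors.

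Several questions remain. First, our procedures are tuned with $\gamma$, and we have not determined the price of adapting to $\gamma$ or to $\nu$. Second, for $\nu<\gamma<d/4$ we show that the posterior \eqref{eq:post} attains the worst-case rate over stratified designs, whereas the design-specific rate is attained by a frequentist estimator. A prior that exploits close pairs would be of interest. Third, \citet{LSZ24} allow all dimensions and expanding parameter sets, which our upper bounds do not cover. In high dimensions $\gamma<d/4$ no longer implies $\gamma<1$, and we do not expect pairs alone to determine the rate.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\begin{center}
{\bf\Large Supplementary Material}
\end{center}

For a function $v$, we write $v(S_n)$ for the vector of its values at the sites. The norms $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the positive semidefinite order. We write $D^a$ for the partial derivative with multi-index $a$. Constants may also depend on $a$ and on a decay exponent $M$, which is taken as large as needed.

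\section{Auxiliary Technical Lemmas}

The first lemma is a version of the decomposition of \citet{FJ85}.

\begin{lemma}\label{lem:frame}
There are real smooth functions $\phi_{jk}$, $j\ge0$, $k\in\ZZ^d$, and even functions $K^{(j)}$ such that $K_\alpha=\sum_jK^{(j)}$, $K^{(j)}(x-y)=\sum_k\phi_{jk}(x)\phi_{jk}(y)$, and
\begin{align}
|D^a\phi_{jk}(x)|&\le C2^{j(|a|-\nu)}(1+\|2^jx-k\|)^{-M},\label{eq:phi}\\
|D^aK^{(j)}(x)|&\le C2^{j(|a|-2\nu)}(1+2^j\|x\|)^{-M}.\label{eq:Kj}
\end{align}
If $|c_{jk}|\le A2^{-j(\gamma-\nu)}$ for all $j,k$, then $\sum_{j,k}c_{jk}\phi_{jk}\in\Hc^\gamma(CA)$.
\end{lemma}

\begin{proof}
Choose smooth radial functions $\chi_0$, supported in $\{\|u\|\le1\}$, and $\chi_1=\chi_2=\cdots$, supported in $\{1/4\le\|u\|\le1\}$, such that $\sum_j\chi_j(2^{-j}w)^2=1$. Put
\[
g_j(u)=2^{jd/2}f_\alpha(2^ju)^{1/2}\chi_j(u)=C_\nu^{1/2}2^{-j\nu}(4^{-j}\alpha^2+\|u\|^2)^{-\nu/2-d/4}\chi_j(u),
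\]
\[
K^{(j)}(x)=\int e^{\imath2^ju^\T x}g_j(u)^2\,\ud u,\qquad
\phi_{jk}(x)=(2\pi)^{-d/2}\int e^{\imath u^\T(2^jx-k)}g_j(u)\,\ud u .
\]
The first identity follows by a change of variables. The second is Parseval's identity on $[-\pi,\pi]^d$. Each derivative of $2^{j\nu}g_j$ is bounded uniformly in $j$ and $\alpha$, so integration by parts gives \eqref{eq:phi} and \eqref{eq:Kj}.

By \eqref{eq:phi}, $\mu_j=\sum_kc_{jk}\phi_{jk}$ satisfies $|D^a\mu_j|\le CA2^{j(|a|-\gamma)}$. On a cube of side $h$, approximate $\mu_j$ by its Taylor polynomial of degree $\lfloor\gamma\rfloor$ if $2^jh\le1$, and by zero otherwise. The total error is at most $CA\sum_j2^{-j\gamma}\min\{1,(2^jh)^{\lfloor\gamma\rfloor+1}\}\le CAh^\gamma$.
\end{proof}

We write $K^{\le j}$ and $K^{>j}$ for the sums of the levels up to $j$ and beyond $j$. Summing \eqref{eq:Kj} gives
\begin{align}
|D^aK_\alpha(x)|&\le C\|x\|^{2\nu-|a|}\qquad(|a|>2\nu,\ x\ne0),\label{eq:DK}\\
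|K^{>j}(x)|&\le C2^{-2j\nu}(1+2^j\|x\|)^{-M}.\label{eq:Khigh}
\end{align}

Call a matrix $V$ \emph{$A$-admissible} if $V=\sum_lv_l(S_n)v_l(S_n)^\T$ for countably many functions $v_l$ such that $\sum_l|v_l|<\infty$ pointwise and $\sum_l\xi_lv_l\in\Hc^\gamma(A)$ whenever all $|\xi_l|\le1$. The sum of an $A$-admissible and an $A'$-admissible matrix is $(A+A')$-admissible. The next lemma says that a small admissible matrix can be added to the covariance by randomizing the mean.

\begin{lemma}\label{lem:mix}
For $i=0,1$, let $\vartheta_i\in\Theta$ and $\Sigma_i=\theta_iK_{\alpha_i}(S_n)+\tau_iI$. Let $J\ge1$ be an integer, and let $\eta\le1/2$ satisfy $n\eta^J\le1/8$. Suppose that $V_0,V_1$ are $R/(2\sqrt J)$-admissible, that $V_i\preceq\eta\Sigma_i$, and that
\begin{align}\label{eq:HS}
\big\|\Sigma_0^{-1/2}(\Sigma_1+V_1-\Sigma_0-V_0)\Sigma_0^{-1/2}\big\|_F\le1/4 .
\end{align}
Then every estimator of $\theta$ has error at least $|\theta_1-\theta_0|/2$ with probability at least $1/4$ at some $(\vartheta,\mu)$. In particular $\Rc_\theta(S_n)\ge|\theta_1-\theta_0|/8$. The same holds for $\tau$.
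\end{lemma}

\begin{proof}
Let $\zeta$ follow the $J$-point Gaussian quadrature law of $\Nc(0,1)$. This law is symmetric, is supported in $[-2\sqrt J,2\sqrt J]$, and has the normal moments up to order $2J-1$. By the quadrature error formula, $0\le\EE\zeta^r\le(r-1)!!$ for all even $r$.

Let $\xi,\xi'$ be standard normal, with $\xi,\xi',\zeta$ independent, and let $a\le1/2$. For $U=\sqrt a\zeta$ or $U=\sqrt a\xi'$, the density of $\xi+U$ relative to $\Nc(0,1)$ is $\sum_r(\EE U^r)\mathrm{He}_r/r!$. Here the Hermite polynomials $\mathrm{He}_r$ are orthogonal with squared norms $r!$. Since $\{(r-1)!!\}^2\le r!$, the squared $L_2$ distance between the two densities is at most $\sum_{l\ge J}a^{2l}$. Their total variation distance is therefore at most $a^J$.

Let $v_l$ be the functions representing $V_i$. Under $\vartheta_i$, give $\mu$ the law of $\sum_l\zeta_lv_l$, where the $\zeta_l$ are independent copies of $\zeta$. This prior is supported in $\Hc^\gamma(R)$. Put $a_l=v_l(S_n)^\T\Sigma_i^{-1}v_l(S_n)$. Then $a_l\le\eta$ and $\sum_la_l=\tr(\Sigma_i^{-1}V_i)\le n\eta$.

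Replace the $\zeta_l$ by standard normal variables one at a time. To bound the effect of the $l$th replacement, condition on the other coefficients, whiten by $\Sigma_i^{-1/2}$, and rotate. This gives the scalar problem above with $a=a_l$. The tails of the series vanish in the limit, also in total variation because $\Sigma_i$ is nonsingular. Hence the marginal law of $Y_n$ is within $\sum_la_l^J\le n\eta^J\le1/8$ of $\Nc(0,\Sigma_i+V_i)$.

The norm in \eqref{eq:HS} does not increase if we whiten by the larger matrix $\Sigma_0+V_0$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/4$, the Kullback--Leibler divergence between the two normal laws is at most $1/32$. By Pinsker's inequality they are within $1/8$ in total variation. The two marginal laws of $Y_n$ are thus within $3/8$, and the two error probabilities of any test between them sum to more than $1/2$. The claim follows by considering the test that selects the $\theta_i$, or the $\tau_i$, nearest to the estimator.
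\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $\vartheta_0$ be the center of $\Theta$, let $\vartheta_1=(\theta_0+\delta,\alpha_0,\tau_0)$, and write $K=K_{\alpha_0}$. We take $V_1=0$ throughout, and $\epsilon>0$ denotes a sufficiently small constant.

\medskip\noindent\underline{Part (i).} Let $X'$ be an independent Gaussian process with covariance $K$. Its paths are almost surely H\"older of every order less than $\nu$. For a small constant $\delta$, we therefore have $\sqrt\delta X'\in\Hc^\gamma(R)$ with probability at least $3/4$. Under $\vartheta_0$, give $\mu$ the law of $\sqrt\delta X'$ conditioned on this event. The law of $Y_n$ is then within $1/4$ in total variation of its law under $\vartheta_1$ with $\mu=0$. The testing argument of Lemma \ref{lem:mix} completes the proof.

\medskip\noindent\underline{Part (ii).} Take $\delta=\epsilon\log\log n/\log n$ and $V_0=\delta K(S_n)$, so that the left side of \eqref{eq:HS} is zero. By Lemma \ref{lem:frame}, $V_0$ is $C\sqrt\delta$-admissible. Also $V_0\preceq\eta\Sigma_0$ with $\eta=\delta/\theta_0\le(\log n)^{-1/2}$. For $J=\lceil4\log n/\log\log n\rceil$ we have $n\eta^J\le1/n$ and $\delta J\le5\epsilon$. Lemma \ref{lem:mix} applies.

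\medskip\noindent\underline{Parts (iii) and (iv) for $\gamma\le\nu+d/4$.} Let $h=2^{-j}$ be of the order of a negative power of $n$, to be chosen. Take $\delta=\epsilon h^{2(\gamma-\nu)}$ and $V_0=\delta K^{\le j}(S_n)$. By Lemma \ref{lem:frame}, $V_0$ is $C\sqrt\epsilon$-admissible. Also $V_0\preceq\eta\Sigma_0$ with $\eta=h^{2(\gamma-\nu)}/\theta_0$. Fix $J$ so that $n\eta^J\to0$, and then take $\epsilon$ small. It remains to check \eqref{eq:HS}, whose left side is $\delta\|G\|_F$ with $G=\Sigma_0^{-1/2}K^{>j}(S_n)\Sigma_0^{-1/2}$.

For any design, $0\preceq G\preceq\theta_0^{-1}I$, and $\tr G\le Cnh^{2\nu}$ by \eqref{eq:Khigh}. Thus $\delta^2\|G\|_F^2\le C\epsilon^2nh^{4\gamma-2\nu}$. The choice $h\asymp n^{-1/(4\gamma-2\nu)}$ proves the bound for $\theta$ in (iii).

For a stratified design, $\sum_l(1+\|s_i-s_l\|/h)^{-2M}\le C(1+nh^d)$ for each $i$. Using \eqref{eq:Khigh} and $\Sigma_0\succeq\tau_0I$, we get $\delta^2\|G\|_F^2\le C\epsilon^2h^{4\gamma}(n+n^2h^d)$. The choice $h\asymp\min\{n^{-1/(4\gamma)},n^{-2/(4\gamma+d)}\}$ proves (iv).

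\medskip\noindent\underline{The remaining bounds.} These are the known rates for $\mu=0$, and we include a proof for completeness. Take $V_0=0$, and put $a_{jk}=\phi_{jk}(S_n)^\T\Sigma_0^{-1}\phi_{jk}(S_n)$. Then $a_{jk}\le C\min\{1,\|\phi_{jk}(S_n)\|^2\}$ and
\[
\|\Sigma_0^{-1/2}K(S_n)\Sigma_0^{-1/2}\|_F^2\le\theta_0^{-1}\sum_{j,k}a_{jk}.
\]
If $2^j>n^{1/(2\nu+d)}$, we use $\sum_ka_{jk}\le Cn2^{-2j\nu}$. Otherwise we split the sum at $\|k\|=2^{j+2}$, and \eqref{eq:phi} gives
\[
\sum_ka_{jk}\le C2^{jd}+C\sum_k\min\{1,n(1+\|k\|)^{-2M}\}\le C2^{jd}+Cn^{d/(2M)}.
\]
For large $M$ the total is at most $Cn^{d/(2\nu+d)}$. Hence \eqref{eq:HS} holds for $\delta=\epsilon n^{-d/(4\nu+2d)}$, which is the rate in (iii) and (iv) when $\gamma>\nu+d/4$. Finally, \eqref{eq:HS} holds for $\vartheta_1=(\theta_0,\alpha_0,\tau_0+\epsilon n^{-1/2})$, because $\|\Sigma_0^{-1}\|_F\le\sqrt n/\tau_0$. \qed

\section{Proof of Theorem \ref{thm:post}}

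\subsection{Bounds for the Projected Covariance Matrix}

\begin{lemma}\label{lem:block}
In the setting of \eqref{eq:blocks}, write $B_{kk'}=W_k^\T K_\alpha(S_n)W_{k'}$. The following hold uniformly in $\alpha$, $L$ and $q\ge q_0$.
\begin{itemize}
\item[(a)] $\tr B_{kk}\le C\lambda$ and $\|B_{kk'}\|_\op\le C\lambda(1+\|k-k'\|)^{-4}$. Consequently $\|B_\alpha\|_\op\le C\lambda$, $\tr B_\alpha\le C\lambda N$ and $\|B_\alpha\|_F\le C\lambda\sqrt N$.
\item[(b)] For $r=1,2$, $\|\partial_\alpha^rB_\alpha\|_\op\le Ch^2\lambda$ and $\|\partial^r_\alpha B_\alpha\|_F\le Ch^2\lambda\sqrt N$.
\item[(c)] The column space of $W_k$ contains a unit vector $u_k$, not depending on $\alpha$, with $u_k^\T K_\alpha(S_n)u_k\ge c\lambda$. Consequently $\|B_\alpha\|_F\ge c\lambda\sqrt N$.
\item[(d)] $\|W_k^\T\mu(S_n)\|^2\le Cq^dh^{2\gamma}$ for all $\mu\in\Hc^\gamma(R)$.
\end{itemize}
\end{lemma}

\begin{proof}
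Each block has at most $(2q)^d$ sites and lies in a cube of side $2h\le1$ inside $[0,1]^d$. Since $W_k^\T$ annihilates polynomials of degree at most $\ell$, this gives (d).

For (a), write $\tr B_{kk}=\sum_{j,l}\|W_k^\T\phi_{jl}(S_n)\|^2$. When $2^jh\le1$, subtract from $\phi_{jl}$ its Taylor polynomial of degree $\ell$. Then \eqref{eq:phi} gives
\[
\tr B_{kk}\le Cq^d\sum_j2^{-2j\nu}\min\{1,(2^jh)^{2\ell+2}\}\le C\lambda .
\]
By the Cauchy--Schwarz inequality, $\|B_{kk'}\|_\op\le C\lambda$ for all $k,k'$.

Suppose now that the two blocks do not touch, so that their distance is at least $ch\|k-k'\|$. Expand $K_\alpha$ to degree $2\ell+1$ on the convex set $Q_k-Q_{k'}$. After substituting $x-y$, every monomial of the Taylor polynomial has degree at most $\ell$ in $x$ or in $y$, and is annihilated. Bounding the remainder by \eqref{eq:DK} gives
\[
\|B_{kk'}\|_\op\le Cq^dh^{2\ell+2}(h\|k-k'\|)^{2\nu-2\ell-2}\le C\lambda\|k-k'\|^{-4}.
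\]
These bounds are summable in $k'$ because $d\le3$, so $\|B_\alpha\|_\op\le C\lambda$. Finally, $\|B_\alpha\|_F^2\le\|B_\alpha\|_\op\tr B_\alpha$.

For (b), let $B'$ be the analogue of $B_\alpha$ for smoothness $\nu+1$. The proof of (a) applies to $B'$ because $\ell\ge\nu+2$, and gives the same bounds with $h^2\lambda$ in place of $\lambda$. Since $|\partial^r_\alpha f_\alpha(w)|\le C(\alpha^2+\|w\|^2)^{-\nu-1-d/2}$, we have $-CB'\preceq\partial_\alpha^rB_\alpha\preceq CB'$. This bounds the operator norm. It also bounds the Frobenius norm, because $-P\preceq E\preceq P$ implies $\tr P^2-\tr E^2=\tr\{(P-E)(P+E)\}\ge0$.

For (c), rescale a cube of $q^d$ cells inside $Q_k$ to $[0,1]^d$, and let $x_i$ be its rescaled sites. Fix a polynomial $\psi$ that has norm one in $L_2([0,1]^d)$ and is orthogonal to the polynomials of degree at most $\ell$. Let $P$ be the least squares polynomial fit of degree at most $\ell$ to $\psi$ at the $x_i$. Put $y_i=(\psi-P)(x_i)$ at these sites, and $y_i=0$ at all others. Then $y$ is in the column space of $W_k$.

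As $q\to\infty$, Riemann sums converge uniformly over the positions of the sites. Hence $P\to0$ and $q^{-d}\|y\|^2\to1$. Moreover, $q^{-d}\sum_iy_ie^{\imath u^\T x_i}$ converges to $\widehat\psi(u)=\int_{[0,1]^d}\psi(x)e^{\imath u^\T x}\ud x$ uniformly on $\|u\|\le1$. The function $\widehat\psi$ is entire and not identically zero. For $q\ge q_0$ we obtain
\[
y^\T K_\alpha(S_n)y=C_\nu h^{2\nu}\int\Big|\sum_iy_ie^{\imath u^\T x_i}\Big|^2(\alpha^2h^2+\|u\|^2)^{-\nu-d/2}\,\ud u\ge ch^{2\nu}q^{2d}.
\]
Take $u_k=y/\|y\|$.
\end{proof}

\subsection{A General Posterior Bound}

Suppose that $\gamma>\nu$, $\lambda\le C$ and $\lambda\sqrt N\ge c$. Fix the true $(\vartheta_0,\mu)$, and define
\[
b=1+nh^{2\gb}/\sqrt N,\qquad \mathcal D(\vartheta)=\lambda\sqrt N|\theta-\theta_0|+\sqrt n|\tau-\tau_0| .
\]
We prove that
\begin{align}\label{eq:postgen}
\EE\int\mathcal D(\vartheta)\,\Pi(\ud\vartheta\mid Y_n)\le Cb .
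\end{align}
Write $\Psi_0=\Psi_{\vartheta_0}$. We have $Z\sim\Nc(z,\Psi_0)$, where $\|z\|^2\le Cb\sqrt N$ by Lemma \ref{lem:block}(d). Since $\gb\le\nu+1$, we also have $h^2\lambda\sqrt N\le b$. Decompose
\[
\Lc(\vartheta)-\Lc(\vartheta_0)=-\mathrm{KL}(\vartheta)-\tfrac12\{T(\vartheta)-T(\vartheta_0)\},\qquad T(\vartheta)=\tr\{\Psi_\vartheta^{-1}(ZZ^\T-\Psi_0)\},
\]
where $\mathrm{KL}(\vartheta)$ is the Kullback--Leibler divergence from $\Nc(0,\Psi_0)$ to $\Nc(0,\Psi_\vartheta)$.

\medskip\noindent\underline{The deterministic term.} The eigenvalues of all the $\Psi_\vartheta$ lie in a fixed compact subset of $(0,\infty)$. Hence $\mathrm{KL}(\vartheta)\asymp\|\Psi_\vartheta-\Psi_0\|_F^2$, where
\[
\Psi_\vartheta-\Psi_0=(\theta-\theta_0)B_\alpha+(\tau-\tau_0)I+\theta_0(B_\alpha-B_{\alpha_0}).
\]
By Lemma \ref{lem:block}(b), the last term has Frobenius norm at most $Cb$. For large $q_0$ the dimension of $Z$ is at least $n/2$, and parts (a) and (c) give
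\[
\frac{\tr B_\alpha}{\|B_\alpha\|_F\|I\|_F}\le C\sqrt{N/n}\le Cq^{-d/2}\le\frac12 .
\]
The sum of the first two terms therefore has norm of order $\mathcal D$. It follows that
\begin{align}\label{eq:KL}
c\mathcal D^2-Cb^2\le\mathrm{KL}\le C(\mathcal D^2+b^2).
\end{align}

\medskip\noindent\underline{The random term.} For a symmetric matrix $E$, expanding $Z$ about $z$ gives
\begin{align}\label{eq:quad}
\EE|\tr\{E(ZZ^\T-\Psi_0)\}|\le C\|E\|_F+C\|E\|_\op(\|z\|+\|z\|^2)\le C\big(\|E\|_F+b\sqrt N\|E\|_\op\big).
\end{align}
Consider a mixed derivative of $\Psi_\vartheta^{-1}$ of order at most two in each coordinate. It is a finite sum of products of $\Psi_\vartheta^{-1}$ and derivatives of $\Psi_\vartheta$, all of bounded operator norm. If $\theta$ is differentiated, each product has a factor $\partial_\alpha^rB_\alpha$ with $0\le r\le2$. If $\alpha$ is differentiated, each product has such a factor with $r\ge1$. By Lemma \ref{lem:block}, the right side of \eqref{eq:quad} is at most $Cb\lambda\sqrt N$ in the first case and $Cbh^2\lambda\sqrt N\le Cb^2$ in the second. In all cases it is at most $Cb\sqrt n$.

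Every smooth function $g$ on $\Theta$ satisfies $\sup|g|\le C\sum_{a\in\{0,1\}^3}\int_\Theta|D^ag|$, by the fundamental theorem of calculus in each coordinate. Applying this to the three first derivatives of $T$ yields
\[
\EE\sup_\Theta|\partial_\theta T|\le Cb\lambda\sqrt N,\qquad \EE\sup_\Theta|\partial_\alpha T|\le Cb^2,\qquad \EE\sup_\Theta|\partial_\tau T|\le Cb\sqrt n .
\]
Thus $|T(\vartheta)-T(\vartheta_0)|\le\Lambda b(\mathcal D+b)$ on $\Theta$, for a random variable $\Lambda\ge1$ with $\EE\Lambda\le C$.

\medskip\noindent\underline{Integration.} Together with \eqref{eq:KL}, this shows that $\Lc(\vartheta)-\Lc(\vartheta_0)$ is at most $-c\mathcal D^2+C\Lambda^2b^2$ on $\Theta$, and at least $-C\Lambda^2b^2$ where $\mathcal D\le1$. Since $\lambda\sqrt N\ge c$, the set $\{\mathcal D\le1\}$ has prior mass at least $c(\lambda\sqrt{Nn})^{-1}$. A change of variables gives $\int_{\mathcal D>x}e^{-c\mathcal D^2}\pi\le C(\lambda\sqrt{Nn})^{-1}e^{-cx^2/2}$. Hence
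\[
\Pi(\mathcal D>x\mid Y_n)\le\min\{1,\,C\exp(C\Lambda^2b^2-cx^2)\}.
\]
The integral of the right side over $x>0$ is at most $C\Lambda b$. Taking expectations proves \eqref{eq:postgen}.

\subsection{Choice of the Blocks}

By \eqref{eq:postgen}, $\Rc_\theta^\Pi\le Cb/(\lambda\sqrt N)$ and $\Rc^\Pi_\tau\le Cb/\sqrt n$. In each case below, $h\asymp h_n$ and $q_0\le q\le m/2$ for large $n$.

In part (i) with $\gamma\ge d/4$, we have $N\asymp h^{-d}$ and $nh^{2\gb+d/2}\asymp1$. Thus $b\asymp1$ and $\lambda\sqrt N\asymp h^{-2(\gb-\nu)}$. Also $\lambda=nh^{2\nu+d}\le C$, because $\gb\le\nu+d/4$.

In part (i) with $\gamma<d/4$, we have $q=q_0$, $N\asymp n$ and $\lambda\asymp m^{-2\nu}$. Thus $\lambda\sqrt N\asymp\sqrt n\,m^{-2\nu}\ge1$ and $b\asymp\sqrt n\,m^{-2\gamma}$.

In part (ii), $L^d\le nh_n^{2\nu+d}\le1$ because $4\gb-2\nu\le2\nu+d$. Here $\lambda\asymp1$ and $N\asymp nh^{2\nu}=h^{-4(\gb-\nu)}$, so $b\asymp1$.

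Substitution gives all the stated rates. \qed

\section{Proof of Theorem \ref{thm:crit}}

Here $h\asymp n^{-1/(4\nu+2d)}$, $N\asymp h^{-d}$ and $\lambda\asymp\sqrt n$. Put $\eta=N^{-1/2}+h^2+\lambda^{-1}$, so that $\eta\le n^{-c}$. The $U_k$ are jointly normal. By Lemma \ref{lem:block}, their means $a_k$ satisfy $|a_k|\le A$, their variances are $\theta+O(\eta)$, and their correlations are at most $C(1+\|k-k'\|)^{-4}$ in absolute value.

For a bivariate normal pair, the correlation between any two square integrable functions of the coordinates is bounded in absolute value by that of the pair (Gebelein's inequality). Hence, for $r\le2J$,
\[
\Var\Big(N^{-1}\sum_kU_k^r\Big)\le CN^{-1}\max_k\EE U_k^{2r}\le(CJ)^{2J}/N .
\]
Differentiating in the standard deviation gives $|\EE U_k^r-\EE(a_k+\sqrt\theta\xi)^r|\le(CJ)^J\eta$. For $v\le\theta_{\max}$, the absolute values of the coefficients of $\mathrm H_{2J}(\cdot\,;v)$ are at most $(CJ)^J$. Define $F(v)=N^{-1}\sum_k\EE\,\mathrm H_{2J}(a_k+\sqrt\theta\xi;v)$. Then
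\[
\EE\sup_{0\le v\le\theta_{\max}}|\widehat F(v)-F(v)|\le(CJ)^{2J}\eta\le n^{2c_1-c}\le n^{-c/2},
\]
provided that $c_1\le c/4$. With probability at least $1-n^{-c/2}$, the supremum is therefore at most one. We work on this event.

The polynomial $\mathrm H_{2J}(x;v)$ is the $2J$th derivative at $s=0$ of $e^{sx-vs^2/2}$. It follows that
\[
F(v)=N^{-1}\sum_k\EE\big(a_k+\sqrt{\theta-v}\,\xi\big)^{2J}\qquad(0\le v\le\theta).
\]
In particular $F(\theta)\le A^{2J}$. So $\widehat F(\theta)\le2A^{2J}$, and $\widehat\theta_n\le\theta$. All terms in the binomial expansion of $F(v)$ are nonnegative, and $\EE\xi^{2J}\ge J!\ge(J/e)^J$. Therefore
\[
\{(\theta-\widehat\theta_n)J/e\}^J\le F(\widehat\theta_n)\le3A^{2J},
\]
which gives $0\le\theta-\widehat\theta_n\le3eA^2/J$. The complementary event contributes at most $\theta_{\max}n^{-c/2}$ to the risk. \qed

\section{Proof of Theorem \ref{thm:pairs}}

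In this section $\nu<\gamma<3/4$. Every $\mu\in\Hc^\gamma(R)$ then satisfies $|\mu(s)-\mu(s')|\le2R\|s-s'\|^\gamma$. The standard expansion of the Mat\'ern function \citep[Section 2.7]{Stein99} gives, uniformly in $\alpha$,
\begin{align}\label{eq:vario}
K_\alpha(0)-K_\alpha(x)=\kappa\|x\|^{2\nu}+O(\|x\|^2),\qquad \kappa=\frac{\Gamma(1-\nu)}{4^\nu\Gamma(1+\nu)} .
\end{align}

For $(\delta,t)\in\Cc(S_n)$, put $e_p=(|\delta r_p^{2\nu}+t|-r_p^{2\gamma})_+$, so that $\sum_pe_p^2\le1$. Sites in cells adjacent along the first axis give at least $n/2$ pairs with $r_p\le\sqrt6/m$. Sites in cells four steps apart give at least $n/2$ pairs with $3/m\le r_p\le6/m$. Each family contains a pair with $e_p\le\sqrt{2/n}\le Cm^{-2\gamma}$. Subtracting the values of $\delta r_p^{2\nu}+t$ at these two pairs shows that
\begin{align}\label{eq:apriori}
|\delta|\le Cm^{-2(\gamma-\nu)},\qquad |t|\le Cm^{-2\gamma}\qquad\text{for all }(\delta,t)\in\Cc(S_n).
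\end{align}

\subsection{Upper Bound}

On $\RR^\Pc$, consider the norm whose unit ball is the sum of the box $\{y:|y_p|\le r_p^{2\gamma}\text{ for all }p\}$ and the Euclidean unit ball. Its dual norm is
\[
\|w\|_*=\sum_p|w_p|r_p^{2\gamma}+\Big(\sum_pw_p^2\Big)^{1/2}.
\]
The vector $(\delta r_p^{2\nu}+t)_p$ lies in the unit ball exactly when $(\delta,t)\in\Cc(S_n)$. On the plane of such vectors, the linear functional $\delta$ therefore has norm $\Delta_\theta$. By the Hahn--Banach theorem, there is a vector $w$ with
\[
\sum_pw_pr_p^{2\nu}=1,\qquad\sum_pw_p=0,\qquad\|w\|_*=\Delta_\theta .
\]
Let $Y_p$ be the difference of the two observations in $p$, and set $\widehat\theta=(2\kappa)^{-1}\sum_pw_pY_p^2$. By \eqref{eq:vario}, $\EE Y_p^2/2=\tau+\kappa\theta r_p^{2\nu}+O(r_p^{2\gamma})$. The bias is thus at most $C\|w\|_*$.

Put $\mu_p=\EE Y_p$ and $\Gamma_{pp'}=\Cov(Y_p,Y_{p'})$. All $\Gamma_{pp'}$ are bounded. If the two pairs are at distance $x\ge24/m$, then \eqref{eq:DK} gives $|\Gamma_{pp'}|\le Cm^{-2}x^{2\nu-2}\le C(mx)^{-2}$. Each site belongs to a bounded number of pairs and $d\le3$, so $\sum_{p'}\Gamma_{pp'}^2\le C$. Hence
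\begin{align*}
\Var\Big(\sum_pw_pY_p^2\Big)&=\sum_{p,p'}w_pw_{p'}\big(2\Gamma_{pp'}^2+4\mu_p\mu_{p'}\Gamma_{pp'}\big)\\
&\le4\sum_{p,p'}|w_pw_{p'}|\Gamma_{pp'}^2+2\Big(\sum_p|w_p|\mu_p^2\Big)^2\le C\|w\|_*^2 .
\end{align*}
This proves $\Rc_\theta\le C\Delta_\theta$. The functional $t$ similarly gives weights with $\sum_pw_pr_p^{2\nu}=0$, $\sum_pw_p=1$ and $\|w\|_*=\Delta_\tau$. The estimator $\widehat\tau=\sum_pw_pY_p^2/2$ then shows that $\Rc_\tau\le C\Delta_\tau$.

\subsection{Lower Bound}

Fix $(\delta,t)\in\Cc(S_n)$. By symmetry we may assume that $\delta\ge0$. Let $\vartheta_0$ be the center of $\Theta$, take $K=K_{\alpha_0}$, and choose $j$ with $m\le2^j<2m$. Put
\[
H=K^{>j}/\kappa,\qquad \Omega=\delta H(S_n)+tI .
\]

\begin{lemma}\label{lem:tree}
We can write $\Omega=V_+-V_-+E$, where $V_+$ and $V_-$ are $C$-admissible, $V_\pm\preceq Cm^{-2\gamma}I$, and $\|E\|_F\le C$.
\end{lemma}

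We first deduce the lower bound. For a small constant $\epsilon>0$, take
\[
\vartheta_1=(\theta_0+\epsilon\delta/\kappa,\ \alpha_0,\ \tau_0+\epsilon t),\qquad V_0=\epsilon\{\delta K^{\le j}(S_n)/\kappa+V_+\},\qquad V_1=\epsilon V_- .
\]
Then $\Sigma_1+V_1-\Sigma_0-V_0=\epsilon E$. By \eqref{eq:apriori} and Lemmas \ref{lem:frame} and \ref{lem:tree}, both $V_i$ are $C\sqrt\epsilon$-admissible, and $V_i\preceq\eta\Sigma_i$ with $\eta=Cm^{-2(\gamma-\nu)}$. Fix $J$ with $n\eta^J\to0$, and then take $\epsilon$ small. Lemma \ref{lem:mix} gives $\Rc_\theta\ge c\delta$ and $\Rc_\tau\ge c|t|$. Maximizing over $\Cc(S_n)$ proves the theorem.

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Since $K^{(l)}$ is even, \eqref{eq:Kj} implies $\|\nabla K^{(l)}(x)\|\le C2^{l(2-2\nu)}\|x\|(1+2^l\|x\|)^{-M}$. Summing this bound and \eqref{eq:Kj} over $l>j$ gives
\begin{align}\label{eq:H1}
|D^aH(x)|\le C\|x\|^{2\nu-|a|}(1+m\|x\|)^{-M}\qquad(|a|\in\{1,2\},\ x\ne0).
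\end{align}
The even function $K^{\le j}$ has second derivatives bounded by $Cm^{2-2\nu}$. So \eqref{eq:vario} gives
\begin{align}\label{eq:H2}
H(0)-H(x)=\|x\|^{2\nu}+O(m^{2-2\nu}\|x\|^2).
\end{align}

\medskip\noindent\underline{Step 1: a basis adapted to the design.} Join two sites if their distance is less than $r_*=2^{-d}/m$, and call the connected components clusters. A connected set of at most $2^d+1$ sites has diameter less than $1/m$, so it meets at most $2^d$ cells. Hence every cluster has at most $2^d$ sites and diameter less than $1/m$.

In each cluster, choose a root and a Euclidean minimum spanning tree. Its edges are shorter than $r_*$. For a site $i$ with parent $i'$, put $r_i=\|s_i-s_{i'}\|$ and $\nabla_iy=y_i-y_{i'}$. For a root $i$, put $r_i=r_*$ and $\nabla_iy=y_i$. Let $T_i$ consist of $i$ and its descendants. Every site outside $T_i$ is at distance at least $r_i$ from $T_i$. Within the cluster this follows from minimality of the tree, and outside it from $r_i\le r_*$.

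Every $y\in\RR^n$ equals $\sum_i(\nabla_iy)1_{T_i}$, where $1_{T_i}$ is the indicator vector of $T_i$. Therefore
\[
\Omega=\sum_{i,l}\omega_{il}1_{T_i}1_{T_l}^\T ,
\]
where $\omega_{il}$ is obtained by applying $\nabla_i$ to the row index of $\Omega$ and $\nabla_l$ to the column index.

\medskip\noindent\underline{Step 2: the coefficients.} For a cluster $\mathcal A$, let $e_{\mathcal A}$ be the largest $e_p$ over the pairs in $\mathcal A$, or zero if $\mathcal A$ is a single site. Then $\sum_{\mathcal A}e_{\mathcal A}^2\le1$. We claim that
\begin{align}\label{eq:claim}
|\omega_{il}|\le Cr_i^\gamma r_l^\gamma(1+m\|s_i-s_l\|)^{-8}+C\sum_{\mathcal A}e_{\mathcal A}1\{i,l\in\mathcal A\}.
\end{align}
Let $x$ be the smallest distance between a site used by $\nabla_i$ and a site used by $\nabla_l$. Call $i$ \emph{short} if it is not a root and $r_i\le x/4$, and likewise for $l$.

Suppose first that $i$ and $l$ are in different clusters. Then $x\ge r_*$, and the term $tI$ does not contribute. Apply the mean value theorem along the edge of each short index, and the triangle inequality for the other indices. All arguments of $H$ have norm at least $x/2$. By \eqref{eq:Khigh} and \eqref{eq:H1},
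\[
|\omega_{il}|\le C\delta m^{-2\nu}(1+mx)^{-8}\prod_{k\in\{i,l\}\text{ short}}(mr_k).
\]
A short index has $mr_k\le(mr_k)^\gamma$. Any other index has $mr_k\ge2^{-d-2}$. Finally, $\delta m^{-2\nu}\le Cm^{-2\gamma}$ by \eqref{eq:apriori}, and $1+mx\asymp1+m\|s_i-s_l\|$. This proves \eqref{eq:claim} in this case.

Now let $i,l$ lie in the same cluster $\mathcal A$, and write $e=e_{\mathcal A}$. If both are the root, then $|\omega_{il}|=|\delta H(0)+t|\le Cm^{-2\gamma}$, as required. Otherwise we may assume that $l$ is not a root and that $r_l\le r_i$. Put $G_{kk'}=\delta H(0)+t-\Omega_{kk'}$, so that $G_{kk}=0$. For distinct sites $k,k'$ of $\mathcal A$ at distance $r$, \eqref{eq:H2} and \eqref{eq:apriori} give
\begin{align}\label{eq:G}
|G_{kk'}|\le|\delta r^{2\nu}+t|+Cm^{2-2\gamma}r^2\le Cr^{2\gamma}+e .
\end{align}
If moreover $r\ge4r_l$, then subtracting $\delta r_l^{2\nu}+t$ from $\delta r^{2\nu}+t$ gives
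\begin{align}\label{eq:two}
\delta r^{2\nu}\le C(r^{2\gamma}+e).
\end{align}

For $k\in\mathcal A$, let $x_k$ be the distance from $s_k$ to $\{s_l,s_{l'}\}$. We show that
\begin{align}\label{eq:first}
|G_{kl}-G_{kl'}|\le C\{r_l^\gamma(r_l+x_k)^\gamma+e\}.
\end{align}
If $x_k<4r_l$, this follows from \eqref{eq:G}. If $x_k\ge4r_l$, then $t$ cancels. By \eqref{eq:H1} and \eqref{eq:two}, the left side is then at most $C\delta r_lx_k^{2\nu-1}\le C(r_l/x_k)(x_k^{2\gamma}+e)$. This implies \eqref{eq:first} because $\gamma<1$.

If $i$ is the root, or if $x<4r_i$, then $x_k\le Cr_i$ for each site $k$ used by $\nabla_i$. In that case \eqref{eq:first} gives \eqref{eq:claim}. Otherwise both indices are short, and \eqref{eq:H1} and \eqref{eq:two} give
\[
|\omega_{il}|\le C\delta r_ir_lx^{2\nu-2}\le C\frac{r_ir_l}{x^2}(x^{2\gamma}+e)\le C(r_i^\gamma r_l^\gamma+e).
\]
This completes the proof of \eqref{eq:claim}.

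\medskip\noindent\underline{Step 3: realization by H\"older functions.} By \eqref{eq:claim}, we can write $\omega_{il}=a_{il}r_i^\gamma r_l^\gamma+a'_{il}$ with symmetric arrays $a$ and $a'$. Here $|a_{il}|\le C(1+m\|s_i-s_l\|)^{-8}$, and $|a'_{il}|$ is bounded by the last term of \eqref{eq:claim}. The matrix $E=\sum_{i,l}a'_{il}1_{T_i}1_{T_l}^\T$ is block diagonal over the clusters, which have bounded size. Hence $\|E\|_F^2\le C\sum_{\mathcal A}e_{\mathcal A}^2\le C$.

Define $g_i(s)=\{r_i^\gamma-\dist(s,T_i)^\gamma\}_+$. By Step 1, $g_i(S_n)=r_i^\gamma1_{T_i}$. Each $g_i$ is $\gamma$-H\"older with constant one, is bounded by $m^{-\gamma}$, and vanishes at distances greater than $2/m$ from $s_i$. The supports have bounded overlap, so $\sum_ic_ig_i\in\Hc^\gamma(C\max_i|c_i|)$.

Put $v_{il}^\pm=\tfrac12|a_{il}|^{1/2}\{g_i\pm\operatorname{sign}(a_{il})g_l\}$ and $V_\pm=\sum_{i,l}v_{il}^\pm(S_n)v_{il}^\pm(S_n)^\T$. By symmetry of $a$,
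\[
V_+-V_-=\sum_{i,l}a_{il}\,g_i(S_n)g_l(S_n)^\T=\Omega-E .
\]
Since $d\le3$, we have $\sum_l|a_{il}|^{1/2}\le C$. Any combination of the $v_{il}^\pm$ with coefficients in $[-1,1]$ therefore has the form $\sum_ic_ig_i$ with $|c_i|\le C$. Thus $V_\pm$ are $C$-admissible. Finally, $y^\T V_\pm y\le C\sum_i\{y^\T g_i(S_n)\}^2\le Cm^{-2\gamma}\|y\|^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:ex}}

Let $0<\rho\le1/m$. We use two consequences of \eqref{eq:C}.

(a) Suppose that at most $C\rho^{-4\gamma}$ pairs have $r_p\le\rho$. Then $(c\rho^{2(\gamma-\nu)},0)$ and $(0,c\rho^{2\gamma})$ belong to $\Cc(S_n)$ for small $c$. Indeed, pairs with $r_p>\rho$ contribute nothing to the sum, and each other pair contributes at most $c^2\rho^{4\gamma}$. Hence $\Delta_\theta\ge c\rho^{2(\gamma-\nu)}$ and $\Delta_\tau\ge c\rho^{2\gamma}$.

(b) Suppose that at least $c\rho^{-4\gamma}$ pairs have $r_p\le\rho/2$, and at least $c\rho^{-4\gamma}$ pairs have $\rho\le r_p\le2\rho$. For $(\delta,t)\in\Cc(S_n)$, each family contains a pair with $e_p\le C\rho^{2\gamma}$. The subtraction that led to \eqref{eq:apriori} now gives $\Delta_\theta\le C\rho^{2(\gamma-\nu)}$ and $\Delta_\tau\le C\rho^{2\gamma}$.

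For Example \ref{ex:grid}, use (a) with $\rho=1/(2m)$, together with \eqref{eq:apriori}. For Example \ref{ex:pair}, use (a) with $\rho=\rho_n/4$ and (b) with $\rho=\rho_n$, noting that $\rho_n^{-4\gamma}\le n$.

In Example \ref{ex:unif}, $\rho=\rho_n$ satisfies $m\rho\to0$ and $n(m\rho)^{d+1}=\rho^{-4\gamma}\to\infty$. A site can have a neighbor within $2\rho$ only if it lies within $2\rho$ of the boundary of its cell. This has probability at most $Cm\rho$. Given the site, such a neighbor exists with probability at most $C(m\rho)^d$.

Conversely, consider two cells with a common face. With probability at least $cm\rho$, the first site is within $\rho/8$ of that face and at least $1/(4m)$ from the other faces of its cell. Given this, the distance to the second site falls in each of $[0,\rho/2]$ and $[\rho,2\rho]$ with probability at least $c(m\rho)^d$.

The three counts in (a) and (b) thus have means of order $n(m\rho)^{d+1}=\rho^{-4\gamma}$. Each count is a sum of indicators, and each indicator is independent of all but a bounded number of the others. The variance is therefore at most a constant times the mean. By Chebyshev's inequality, the hypotheses of (a) and (b) hold with probability tending to one. Theorem \ref{thm:pairs} completes the proof. \qed

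\end{document}
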